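# On Constant-Regret Online Imitation Learning via Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online imitation learning, the loss of each round is generated by the learner's own policy. Li and Zhang (2022) used this dependence to show that an oracle-efficient algorithm, Logger-ME, has static regret bounded independently of the number of rounds. Their analysis converts the algorithm's random perturbation into a strongly convex regularizer. We give a direct proof for the same algorithm and parameters. Specifically: (1) we derive a one-step regret inequality, including its negative term, from the isolation lemma and two pointwise comparisons; (2) we deduce the full guarantee of Logger-ME, with an explicit constant, and that of its companion Logger-M; (3) we reduce the accompanying hardness theorem for dynamic regret to one identity in a two-step MDP. The regret proofs import only the Azuma–Hoeffding inequality and the standard bound on a maximum of Gaussians.

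## 1 Introduction

In interactive imitation learning (IL), an agent runs its current policy and asks an expert to annotate the states it visits. Ross et al. [17] showed that the quality of the resulting policies is controlled by regret in an online learning game. When policies are classifiers and the expert may lie outside the benchmark class, this game is called classification-based online imitation learning (COIL).

Li and Zhang [10] gave two oracle-efficient COIL algorithms for classes with a small separator set. Both play mixtures of perturbed leaders. Over $N$ rounds, Logger-M has regret $O(\sqrt N)$. Logger-ME adds an extragradient step and has regret $O(1)$. The second guarantee is the strongest positive result of [10], and we call it the main theorem.

Constant regret needs a negative term in the regret bound, which cancels the error of the extragradient prediction. In [10], this term comes from the duality between Follow-the-Perturbed-Leader (FTPL) and Follow-the-Regularized-Leader (FTRL) [1]. One proves that a Gaussian-smoothed potential is differentiable and smooth, studies its Fenchel conjugate, and analyzes optimistic FTRL with Bregman divergences. The closest alternative we know is the analysis of optimistic FTPL by Suggala and Netrapalli [18]. It is also built on the dual view, and it requires a separate proof of stability.

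**An overview of our results.** We obtain the negative term from a simpler fact: the perturbed leader usually wins by a margin. A small prediction error then leaves the leader unchanged, and every change of leader gains at least the margin. Section 3 turns this into a one-step inequality, which replaces the ten lemmas and two theorems of [10, Appendix G]. Section 4 deduces both regret guarantees, with the main theorem appearing as Theorem 7. Section 5, which is independent of the rest, shortens the hardness proof of [10]. Further related works are in Appendix A, and complete proofs are in Appendices B–D.

## 2 Preliminaries

The setting and the algorithms in this section are those of [10].

**Basic definitions.** We write $[n]=\{1,\dots,n\}$, $I(\cdot)$ for an indicator, $\Delta(W)$ for the distributions on a finite set $W$, and $\mathrm{TV}$ for total variation distance. For a vector $w$, $\min w$ is its smallest entry. We write $\mathrm{gap}(w)$ for its second smallest entry minus its smallest, which is $0$ in case of a tie.

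**Episodic MDPs and expert feedback.** The MDP has state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A$, and episode length $H$. For a stationary policy $\pi$, let $d_\pi$ be the law of the state at a uniformly random step of a rollout. An annotation of a state $s$ is a cost vector $\zeta_E(s,\cdot)$. The recoverability assumptions of [10] give
$$|\zeta_E(s,a)|\le\mu,\qquad 0<\mu\le H,$$
and our regret proofs use nothing else about the feedback.

**COIL.** The benchmark class $\mathcal B$ consists of $B\ge2$ deterministic policies. A weight vector $u\in\Delta(\mathcal B)$ defines the mixed policy $\pi_u$, which draws a fresh $h\sim u$ at every step and plays $h(s)$. Put
$$\theta(u)[h]=\mathbb E_{s\sim d_{\pi_u}}\,\zeta_E(s,h(s)).$$
A learner that plays $\pi_{u_1},\dots,\pi_{u_N}$ has static and dynamic regret
$$\mathrm{SReg}_N=\max_{h\in\mathcal B}\sum_{n=1}^N\langle\theta(u_n),u_n-e_h\rangle,\qquad
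\mathrm{DReg}_N=\sum_{n=1}^N\max_{h\in\mathcal B}\,\langle\theta(u_n),u_n-e_h\rangle,$$
where $e_h$ is the point mass at $h$.

**Oracle and separator set.** Given examples $(s,\vec c)\in\mathcal S\times\mathbb R^A$, the classification oracle returns an $h\in\mathcal B$ minimizing the sum of the costs $\vec c(h(s))$. The learner also knows a *separator set* $\mathcal X\subseteq\mathcal S$ of size $X$: any two distinct members of $\mathcal B$ disagree somewhere on $\mathcal X$. We abbreviate
$$\Gamma=A\sqrt{X^3\ln B}.$$
Since $B\ge2$ forces $A\ge2$ and $X\ge1$, we have $\Gamma\ge1$.

**The algorithms.** Fix $\eta>0$ and positive integers $K,T$. For independent standard Gaussians $\ell_x(a)$, with $x\in\mathcal X$ and $a\in\mathcal A$, let
$$q[h]=\frac1\eta\sum_{x\in\mathcal X}\ell_x(h(x)).$$
For $\Theta\in\mathbb R^B$, define
$$p(\Theta)=\text{the law of }\operatorname*{argmin}_{h}\,(\Theta+q)[h],\qquad M(\Theta)=\mathbb E\min(\Theta+q).$$
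The minimizer is almost surely unique, by Lemma 1 below with $\tau=0$. There are two subroutines, each using fresh randomness at every call.

- $\mathrm{Est}(u)$ draws $K$ independent states $s_k\sim d_{\pi_u}$ and has them annotated. This dataset represents the vector $g[h]=\frac1K\sum_k\zeta_E(s_k,h(s_k))$, whose mean is $\theta(u)$.
- $\mathrm{MFTPL}(\Theta)$ returns the empirical distribution of $T$ independent draws from $p(\Theta)$. Here $\Theta$ is a sum of outputs of $\mathrm{Est}$. Each draw takes one oracle call on their datasets together with $\{(x,K\ell_x/\eta)\}_{x\in\mathcal X}$, since the total cost of $h$ on these examples is $K(\Theta+q)[h]$.

> **Algorithm 1: Logger-ME [10].** Set $\Theta_0=0$. For $n=1,\dots,N$:
>
> 1. Let $\hat u_n=\mathrm{MFTPL}(\Theta_{n-1})$ and $\hat g_n=\mathrm{Est}(\hat u_n)$.
> 2. Let $u_n=\mathrm{MFTPL}(\Theta_{n-1}+\hat g_n)$, and play $\pi_{u_n}$.
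> 3. Let $g_n=\mathrm{Est}(u_n)$ and $\Theta_n=\Theta_{n-1}+g_n$.

**Logger-M** skips line 1 and uses $\hat g_n=0$. For this algorithm we write $\hat u_n=u_n$.

We compare weight vectors through the policies they induce, using the pseudometric
$$\mathrm{dist}(u,v)=\max_s\mathrm{TV}\big(\pi_u(\cdot|s),\pi_v(\cdot|s)\big)
=\max_{s\in\mathcal S,\;C\subseteq\mathcal A}\Big(\Pr_{h\sim u}[h(s)\in C]-\Pr_{h\sim v}[h(s)\in C]\Big).\tag{1}$$

## 3 Isolation: from winning margins to regret

Section 3.1 recalls that near-ties for the perturbed lead are rare. Section 3.2 converts this into a regret inequality. Both lemmas are proved in Appendix B.

### 3.1 How often is the perturbed leader nearly tied?

The following is the isolation lemma of Mulmuley, Vazirani and Vazirani [13], in the winner-gap form of Beier and Vöcking [2].

**Lemma 1.** *For all $\Theta\in\mathbb R^B$ and $\tau\ge0$,*
$$\Pr[\mathrm{gap}(\Theta+q)\le\tau]\le\eta AX\tau/2.$$

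### 3.2 A one-step inequality with a negative term

**Lemma 2.** *Let $\Theta,g,\hat g\in\mathbb R^B$ and $\tau=2\|g-\hat g\|_\infty$. Then*
$$\langle g,p(\Theta+\hat g)\rangle\le M(\Theta+g)-M(\Theta)+\eta AX\tau^2-\tau\cdot\mathrm{dist}\big(p(\Theta),p(\Theta+\hat g)\big).$$

The idea is to use Lemma 1 twice at the same threshold. Suppose that $\Theta+q$ and $\Theta+\hat g+q$ both have gap above $\tau$. The leader computed from the prediction $\hat g$ is then also the leader for the true loss $g$, so the prediction error costs nothing. If this leader differs from the old one, it started more than $\tau$ behind. Its loss in the present round is therefore at least $\tau$ below the increase in the minimum.

**Comparison to prior works.** The bounds in [10, 18] subtract a squared distance between iterates, as strong convexity would give. The negative term in Lemma 2 is the product of that distance and the prediction error. This product can be read off from each realization of the noise, and it is all the cancellation needs.

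## 4 Static regret guarantees

We first bound the regret of both algorithms by a common expression, and then insert the parameters. The proofs are in Appendix C. We need the usual distributional continuity property (cf. [8, 10]).

**Lemma 3.** *For $u,v\in\Delta(\mathcal B)$ and any output $g$ of $\mathrm{Est}$,*
$$\langle g,u-v\rangle\le2\mu\,\mathrm{dist}(u,v),\qquad\|\theta(u)-\theta(v)\|_\infty\le2\mu H\,\mathrm{dist}(u,v).$$

Along a run of either algorithm, write
$$\hat p_n=p(\Theta_{n-1}),\quad p_n=p(\Theta_{n-1}+\hat g_n),\quad\tau_n=2\|g_n-\hat g_n\|_\infty,\quad\lambda_n=\mathrm{dist}(\hat p_n,p_n).$$
For $\varepsilon,z,\alpha>0$, consider three events, the last only for Logger-ME.

- $E_1$: for all $n$, both $\mathrm{dist}(\hat u_n,\hat p_n)$ and $\mathrm{dist}(u_n,p_n)$ are at most $\varepsilon$.
- $E_2$: for all $h$, $\sum_n\langle\theta(u_n)-g_n,u_n-e_h\rangle\le z$.
- $E_3$: for all $n$, both $\|\hat g_n-\theta(\hat u_n)\|_\infty$ and $\|g_n-\theta(u_n)\|_\infty$ are at most $\alpha$.

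**Lemma 4.** *The events $E_1,E_2,E_3$ fail with respective probabilities at most*
$$2NS\,2^Ae^{-2T\varepsilon^2},\qquad Be^{-Kz^2/(8N\mu^2)},\qquad4NB\,e^{-K\alpha^2/(2\mu^2)}.$$

Summing Lemma 2 over the rounds gives the common bound.

**Proposition 5.** *On $E_1\cap E_2$, both algorithms satisfy*
$$\mathrm{SReg}_N\le\frac{\sqrt{2X\ln B}}\eta+z+2\mu N\varepsilon+\sum_{n=1}^N\big(\eta AX\tau_n^2-\tau_n\lambda_n\big).$$

### 4.1 Logger-M: $O(\sqrt N)$ static regret

For Logger-M it suffices to use $\tau_n\le2\mu$.

**Theorem 6** ([10, Section 4.1]). *Let $\delta\in(0,1]$. Run Logger-M with*
$$K=1,\qquad\eta=\frac1{\mu\sqrt{NA}}\Big(\frac{\ln B}X\Big)^{1/4},\qquad T\ge\frac{N\ln(6NS/\delta)}{\sqrt{X^3\ln B}}.$$
*It uses $N$ annotations and $NT$ oracle calls. With probability at least $1-\delta$,*
$$\mathrm{SReg}_N\le8\mu\sqrt{N\Gamma}+\mu\sqrt{8N\ln(2B/\delta)}=O\Big(\mu\sqrt{N\big(\Gamma+\ln(1/\delta)\big)}\Big).$$

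### 4.2 Logger-ME: $O(1)$ static regret

For Logger-ME, Lemma 3 gives $\tau_n\le4\mu H\lambda_n$ up to sampling error. When $\eta AX<1/(4\mu H)$, only the sampling error survives in the last sum of Proposition 5.

**Theorem 7** (main theorem; [10, Section 4.2]). *Let $N\ge1$ and $\delta\in(0,1]$. Run Logger-ME with*
$$\eta=\frac1{5\mu HAX},\qquad K\ge\frac{N\ln(8NB/\delta)}{H^2A\sqrt{X^3\ln B}},\qquad T\ge\frac{N^2\ln(8NS/\delta)}{H^2AX^3\ln B}.$$
*It uses $2NK$ annotations and $2NT$ oracle calls. With probability at least $1-\delta$,*
$$\mathrm{SReg}_N\le30\,\mu HA\sqrt{X^3\ln B}.$$

**Discussion and comparison.** The smallest admissible $K$ and $T$ give
$$O\Big(\frac{N^2\ln(NB/\delta)}{H^2A\sqrt{X^3\ln B}}\Big)\text{ annotations}\qquad\text{and}\qquad O\Big(\frac{N^3\ln(NS/\delta)}{H^2AX^3\ln B}\Big)\text{ oracle calls}.$$
As in [10], these expressions suppress the rounding of $K$ and $T$ to integers, which adds at most $2N$ to each count.

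The regret and annotation bounds match [10]. The value of $T$ used there has $\mu H$ in place of our $H^2$, and it is admissible because $\mu\le H$. Theorem 7 thus covers the original parameters, and also permits $H/\mu$ times fewer oracle calls. It does not need the condition $N\ge\mu H\Gamma$ assumed in the proof in [10]. Table 1 compares the arguments.

| Analysis | Property of the noise | Source of the negative term |
|---|---|---|
| Li and Zhang [10] | Differentiability and smoothness of the potential | Fenchel conjugate, strong convexity, Bregman lower bound, optimistic FTRL |
| Suggala and Netrapalli [18] | Lipschitz stability, verified separately | Duality, or an argument modeled on it |
| This paper | Near-ties are rare (Lemma 1) | Two pointwise inequalities (Lemma 2) |

*Table 1: Three routes to a negative term for perturbed leaders.*

## 5 Hardness of sublinear dynamic regret

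The reduction in [10, Appendix F] places the strategies of two players in separate blocks of one weight vector. It needs a penalty to balance the blocks, and it passes through a variational inequality. Both steps disappear if benchmark policies are indexed by *pairs* of strategies.

**Theorem 8** ([10, Section 5]). *Fix $\gamma>0$, and let the feedback be the expert's advantage function. Suppose a COIL algorithm runs in time $\mathrm{poly}(N,S,A,B)$ on every instance and outputs mixed policies satisfying $\mathrm{DReg}_N\le\mathrm{poly}(S,A,B)\,N^{1-\gamma}$ with probability at least $1/2$. Then every problem in PPAD can be solved in randomized polynomial time.*

Appendix D builds a two-step MDP in which the regret of a round is exactly a quarter of the two players' total incentive to deviate.

## 6 Conclusion

The constant regret of Logger-ME follows from the rarity of near-ties among perturbed policies, combined with distributional continuity and routine concentration. Gaussianity enters only through a density bound and the expected maximum of the centered noise. The same proof can therefore be used with other centered perturbations for which these two quantities are controlled.

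# Appendix

## A Additional related works

**Perturbed leaders and near-ties.** Perturbing the losses on a separator set comes from [20]. Conditioning on all but one noise coordinate is the classical proof of isolation [2, 13], and it also appears inside the smoothness proof of [10]. Near-ties have been used before to control the stability of FTPL [3, 6]. Our telescoping sum is the be-the-leader argument [7], with its slack retained as in the strong FTRL lemma [12]. The step we have not found in earlier work is the lower bound on this slack by the winner gap, at the threshold set by the prediction error.

**Optimism and extragradient steps.** Cancelling prediction error against movement is standard [14, 16, 19]. Averaged perturbed leaders with an extragradient prediction already appear in [18], for minimax games. The later IL algorithm of [11] replaces the separator set by a covering distribution and has regret $\tilde O(\sqrt N)$.

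**Dynamic regret and equilibria.** The connection between dynamic regret and equilibrium problems is developed in [9], and the reduction from bimatrix games to COIL is due to [10]. Our cost function encodes the classical Nikaidô–Isoda function [15].

## B Deferred materials from Section 3

**Proof of Lemma 1.** Let $w=\Theta+q$. For each $(x,a)\in\mathcal X\times\mathcal A$ for which both minima below range over nonempty sets, put
$$Y_{x,a}=\min_{h:\,h(x)\ne a}w[h]-\min_{h:\,h(x)=a}w[h].$$
Given all noise coordinates other than $\ell_x(a)$, this is a constant minus $\ell_x(a)/\eta$. Hence $\Pr[0\le Y_{x,a}\le\tau]\le\eta\tau/\sqrt{2\pi}\le\eta\tau/2$.

A best policy $h$ and a second best policy $h'\neq h$ disagree at some $x\in\mathcal X$, and then $\mathrm{gap}(w)=Y_{x,h(x)}$. A union bound over at most $AX$ pairs finishes the proof. ∎

**Proof of Lemma 2.** Let $w=\Theta+q$. Let $h_0$ minimize $w$, and let $h_1$ minimize $w+\hat g$.

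Replacing $\hat g$ by $g$ changes the difference of any two entries by at most $\tau$. So $h_1$ is within $\tau$ of optimal for $w+g$, and it is optimal if $\mathrm{gap}(w+\hat g)>\tau$. That is,
$$w[h_1]+g[h_1]\le\min(w+g)+\tau I\big(\mathrm{gap}(w+\hat g)\le\tau\big).\tag{2}$$
Also $w[h_1]\ge\min w$, with an excess above $\tau$ if $h_1\ne h_0$ and $\mathrm{gap}(w)>\tau$. Therefore
$$w[h_1]\ge\min w+\tau I(h_1\ne h_0)-\tau I\big(\mathrm{gap}(w)\le\tau\big).\tag{3}$$
Subtract (3) from (2), take expectations, and apply Lemma 1 to both gaps:
$$\mathbb E\,g[h_1]\le M(\Theta+g)-M(\Theta)+\eta AX\tau^2-\tau\Pr[h_1\ne h_0].$$
Since $h_0\sim p(\Theta)$ and $h_1\sim p(\Theta+\hat g)$, the left side is $\langle g,p(\Theta+\hat g)\rangle$, and (1) gives $\Pr[h_1\ne h_0]\ge\mathrm{dist}(p(\Theta),p(\Theta+\hat g))$. ∎

## C Deferred materials from Section 4

**Proof of Lemma 3.** The means of a $[-\mu,\mu]$-valued function under two distributions differ by at most $2\mu$ times their total variation distance. Applying this to $\zeta_E(s_k,\cdot)$ at each sampled state and averaging gives the first bound.

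For the second, start rollouts of $\pi_u$ and $\pi_v$ at the same random initial state. While they agree, couple their actions maximally, and use the same transition whenever the actions coincide. Each step separates them with probability at most $\mathrm{dist}(u,v)$, so $\mathrm{TV}(d_{\pi_u},d_{\pi_v})\le H\,\mathrm{dist}(u,v)$. Now compare the means of $s\mapsto\zeta_E(s,h(s))$. ∎

**Proof of Lemma 4.** Each bound is Fact 9 (Azuma–Hoeffding) followed by a union bound.

For $E_1$, condition on the past before a call to MFTPL. For fixed $(s,C)$, the difference in (1) is a centered average of $T$ independent indicators. It exceeds $\varepsilon$ with probability at most $e^{-2T\varepsilon^2}$. There are $S2^A$ pairs $(s,C)$ and at most $2N$ calls.

For $E_2$, fix $h$ and let
$$f_n(s)=\mathbb E_{a\sim\pi_{u_n}(\cdot|s)}\zeta_E(s,a)-\zeta_E(s,h(s))\in[-2\mu,2\mu].$$
Each state $s$ drawn by $\mathrm{Est}(u_n)$ contributes $(\mathbb E_{d_{\pi_{u_n}}}f_n-f_n(s))/K$ to the sum. These are $NK$ martingale differences, each in a conditional range of length $4\mu/K$. Their sum exceeds $z$ with probability at most $e^{-Kz^2/(8N\mu^2)}$. There are $B$ choices of $h$.

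For $E_3$, condition on the past before a call to Est. Each coordinate of its output averages $K$ independent variables in $[-\mu,\mu]$. It deviates from its mean by more than $\alpha$ with probability at most $2e^{-K\alpha^2/(2\mu^2)}$. There are $B$ coordinates and $2N$ calls. ∎

**Proof of Proposition 5.** Use $E_2$ to replace $\theta(u_n)$ by $g_n$. Then use $E_1$ and Lemma 3 to replace $u_n$ by $p_n$. This gives
$$\mathrm{SReg}_N\le z+2\mu N\varepsilon+\sum_n\langle g_n,p_n\rangle-\min\Theta_N.$$
Lemma 2 concerns the deterministic functions $p$ and $M$ and holds for all vectors. It therefore applies to the realized $(\Theta_{n-1},g_n,\hat g_n)$, however these depend on the algorithm's randomness. Summing over $n$,
$$\sum_n\langle g_n,p_n\rangle\le M(\Theta_N)-M(0)+\sum_n\big(\eta AX\tau_n^2-\tau_n\lambda_n\big).$$
Each $q[h]$ is a centered Gaussian of variance $X/\eta^2$. Thus $M(\Theta_N)\le\min\Theta_N$, and Fact 10 gives $-M(0)=\mathbb E\max_h(-q[h])\le\sqrt{2X\ln B}/\eta$. ∎

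In the next two proofs we use that $2^Ay^{2A}\le y$ for $0\le y\le1/2$.

**Proof of Theorem 6.** Take $\varepsilon=\sqrt{\Gamma/N}$ and $z=\mu\sqrt{8N\ln(2B/\delta)}$. Then $T\varepsilon^2\ge A\ln(6NS/\delta)$, so by Lemma 4, $E_1\cap E_2$ fails with probability at most $\delta/3+\delta/2$. Since $\tau_n\le2\mu$, Proposition 5 gives
$$\mathrm{SReg}_N\le z+\frac{\sqrt{2X\ln B}}\eta+2\mu N\varepsilon+4\eta AX\mu^2N=z+(\sqrt2+2+4)\,\mu\sqrt{N\Gamma}.$$
For the $O(\cdot)$ form, separation implies $B\le A^X$, so $\ln B\le\sqrt{X\ln A\,\ln B}\le\Gamma$. Each round calls each subroutine once, which gives the counts. ∎

**Proof of Theorem 7.** Take
$$\varepsilon=H\Gamma/N,\qquad z=\mu H\sqrt{8\Gamma},\qquad\alpha=\mu H\sqrt{2\Gamma/N}.$$
The conditions on $T$ and $K$ say that
$$T\varepsilon^2\ge A\ln\frac{8NS}\delta,\qquad\frac{Kz^2}{8N\mu^2}=\frac{K\alpha^2}{2\mu^2}\ge\ln\frac{8NB}\delta.$$
By Lemma 4, $E_1\cap E_2\cap E_3$ fails with probability at most $\delta/4+\delta/8+\delta/2<\delta$. Assume that it holds. The triangle inequality and Lemma 3 give
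$$\tau_n/2\le2\alpha+\|\theta(u_n)-\theta(\hat u_n)\|_\infty\le2\alpha+2\mu H(\lambda_n+2\varepsilon).$$
Hence $\lambda_n\ge(\tau_n-4\alpha)/(4\mu H)-2\varepsilon$. Using $\eta AX=1/(5\mu H)$ and $0\le\tau_n\le4\mu$,
$$\eta AX\tau_n^2-\tau_n\lambda_n\le\frac{\tau_n(20\alpha-\tau_n)}{20\mu H}+2\varepsilon\tau_n\le\frac{5\alpha^2}{\mu H}+8\mu\varepsilon=\frac{18\mu H\Gamma}N.$$
Since $\Gamma\ge1$, Proposition 5 yields
$$\mathrm{SReg}_N\le\big(5\sqrt2+2\sqrt2+2+18\big)\mu H\Gamma\le30\,\mu H\Gamma.$$
Each round calls each subroutine twice, which gives the counts. ∎

## D Deferred materials from Section 5

**Proof of Theorem 8.** Given a bimatrix game $V,W\in[0,1]^{m\times m}$, build the following instance with $H=2$.

- The initial state is $s_0$, and the second-step states are $s_{ij}$ for $i,j\in[m]$.
- The action set is $[m]^2\cup\{\bot\}$. From $s_0$, action $(i,j)$ leads to $s_{ij}$, and $\bot$ leads to $s_{11}$.
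- Action $(k,l)$ at $s_{ij}$ costs $1-(V_{kj}+W_{il})/2\in[0,1]$. All other costs are $0$.
- The expert always plays $\bot$. The class $\mathcal B$ consists of the constant policies $h_{kl}\equiv(k,l)$.

The expert's value function is zero, so its advantage function equals the cost function. Rollouts, annotations and oracle calls can all be simulated in polynomial time.

View $u\in\Delta(\mathcal B)$ as a distribution on $[m]^2$, with marginals $x$ and $y$. Since $d_{\pi_u}(s_{ij})=u[h_{ij}]/2$,
$$\theta(u)[h_{kl}]=\tfrac12-\tfrac14\big((Vy)_k+(x^\top W)_l\big).$$
Consequently,
$$4\max_h\,\langle\theta(u),u-e_h\rangle=\Big(\max_k(Vy)_k-x^\top Vy\Big)+\Big(\max_l(x^\top W)_l-x^\top Wy\Big).\tag{4}$$
The two terms on the right are nonnegative, and they are the players' best gains from deviating at $(x,y)$.

Run the assumed algorithm. With probability at least $1/2$, some round has (4) at most $\mathrm{poly}(m)N^{-\gamma}$. For a suitable $N=\mathrm{poly}(m)$, this is at most $m^{-12}$. Evaluate (4) for every round, and repeat the run until such a round is found. This takes at most two runs in expectation and produces an $m^{-12}$-approximate Nash equilibrium. Fact 11 completes the proof. ∎

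## E Auxiliary facts

**Fact 9** (Azuma–Hoeffding; see [4, Appendix A]). *Let $Y_1,\dots,Y_k$ be martingale differences, each lying, given the past, in an interval of length $b$. For $r>0$, $\Pr[\sum_iY_i>r]\le e^{-2r^2/(kb^2)}$.*

**Fact 10** (see [4, Appendix A]). *If $Z_1,\dots,Z_B$ are centered Gaussians of variance $\sigma^2$, not necessarily independent, then $\mathbb E\max_iZ_i\le\sigma\sqrt{2\ln B}$.*

**Fact 11** ([5]; also the starting point of the reduction in [10]). *Given rational $V,W\in[0,1]^{m\times m}$, it is PPAD-hard to find mixed strategies at which neither player can gain more than $m^{-12}$ by deviating.*
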